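# A Direct Proof of Fast Local Convergence for the Semismooth Equation Approach to Network Utility Maximization (NUM)

Claude

*Autonomous unpublished manuscript*

**Abstract—** Bai and Raghunathan showed that a generalized Newton method for the Fischer–Burmeister form of the dual of NUM converges locally superlinearly. We give a short proof that uses only calculus and linear algebra. One scalar identity bounds the inverses of all Newton matrices near the solution, and the error after one step is computed directly. The proof gives a quadratic rate. Its hypotheses are those used in the original argument: strictly concave utilities with Lipschitz second derivatives, nonzero curvature at the positive optimal rates, linearly independent active constraints, and strict complementarity for the rate bounds. The original argument infers the curvature condition from strict concavity. We state it separately and show that it cannot be omitted.

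## I. Introduction

In Network Utility Maximization (NUM), sources with fixed routes compete for the capacity of the links in a network, and their rates are chosen to maximize total utility [1]. Dual decomposition puts a price on each link and lets each source choose its own rate. The prices are traditionally updated by first order methods [2], which can be slow. Newton methods for barrier formulations are one alternative [3].

Bai and Raghunathan [4] kept the dual decomposition and wrote the optimality conditions for the prices as a nonsmooth equation, using the Fischer–Burmeister function [5]. Their main result [4, Theorem 1] is the local superlinear convergence of the generalized Newton method for this equation. The proof obtains semismoothness from nonlinear programming sensitivity. It then establishes nonsingularity through three lemmas on saddle point matrices, Schur complements and index partitions. The conclusion is drawn from the general theory of semismooth Newton methods [6], [7].

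The shortest earlier route known to us has the same outline; see [8], or [9] for quadratic programs. One computes the generalized Jacobian, verifies semismoothness, and proves nonsingularity at the solution. Compactness and upper semicontinuity of the generalized Jacobian then give a bound on the inverses at nearby points. Closest to the present setting is Fischer's quadratic convergence result for linear complementarity problems whose matrix is positive semidefinite, and positive definite on a suitable subspace [10].

### A. Our Contribution

We prove the theorem of [4] without this theory. Up to sign, every Newton matrix is $P+QM$, where $P,Q$ are nonnegative diagonal matrices and $M$ is positive semidefinite. We apply the identity

$$(pu+qm)(u+m)=(p+q)\,um+pu^2+qm^2 \tag{1}$$

to each row. This proves nonsingularity and a uniform bound on the inverse in a single inequality, at the current iterate. Saturated links with zero optimal price are the delicate case in [4], and here they need no separate treatment. The proof uses no sensitivity theorem, nonsmooth chain rule, semismoothness, Schur complement or semicontinuity argument, and it relies on no cited result.

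One hypothesis needs comment. Assumption 1 of [4] is worded as strict convexity, but it is used as positivity of the second derivatives. This is explicit in the proof of Lemma 5 there, and Lemma 3 there divides by them. We assume this positivity only at the optimal rates of sources whose bound multiplier is zero. Section IV shows that the theorem is false if the condition is omitted.

Several ingredients are not new. The form $P+QM$ is standard [5], [8], and so is the final error recursion [6], [7]. Our remainder estimate is a direct verification of the familiar strong semismoothness bound, so the quadratic rate is also available from the general theory. The sum $u+m$ in (1) is Minty's variable for a monotone operator [11]. A related multiplication gives eigenvalue bounds for forward-backward Newton matrices in [12, Proposition 3.8]. Inverses of $I-D+DM$, with $D$ diagonal and $0\le D\le I$, are studied in [13] for P-matrices $M$, whereas our $M$ may be singular. Our contribution is the use of (1) to shorten the convergence proof.

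### B. Notation

Norms are Euclidean norms and the associated operator norms. We write $R_l$ for row $l$ of $R$, $e_i$ for a coordinate vector, and $G'$ for the Jacobian of a map $G$. "Near $\lambda^*$" means in a sufficiently small open ball of $\mathbb R^L$ about $\lambda^*$, so negative prices are allowed. Constants, including those in $O(\cdot)$, depend neither on the point in this ball nor on the choice of Newton matrix.

### C. Organization of paper

Section II states the problem, the method and the assumptions. Section III contains the whole convergence proof. Section IV examines the assumptions, and Section V concludes.

## II. NUM as Complementarity Equations

Let $R\in\{0,1\}^{L\times N}$ be the routing matrix and $c>0$ the vector of capacities. Let $U_i$ be increasing utilities on $\mathbb R_+$, and put $f_i=-U_i$. The NUM problem is

$$\min_{x\ge0}\ \sum_{i=1}^N f_i(x_i)\quad\text{s.t.}\quad Rx\le c .$$

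Fix a solution $x^*$ with multipliers $(\lambda^*,\nu^*)$ and slack $s^*=c-Rx^*$. They satisfy

$$f_i'(x_i^*)+(R^T\lambda^*)_i=\nu_i^*,\qquad 0\le\nu^*\perp x^*\ge0,\qquad 0\le\lambda^*\perp s^*\ge0. \tag{2}$$

At prices $\lambda$, the rates chosen by the sources and the resulting slacks are

$$x_i(\lambda)=\arg\min_{t\ge0}\ \{f_i(t)+t\,(R^T\lambda)_i\},\qquad s(\lambda)=c-Rx(\lambda). \tag{3}$$

The conditions $0\le\lambda\perp s(\lambda)\ge0$ are equivalent to $\Phi(\lambda)=0$, where

$$\Phi_l(\lambda)=\phi(\lambda_l,s_l(\lambda)),\qquad \phi(a,b)=\sqrt{a^2+b^2}-a-b .$$

The B-subdifferential $\partial_B\Phi(\lambda)$ consists of all limits of $\Phi'(\mu^j)$ along sequences $\mu^j\to\lambda$ of points where $\Phi$ is differentiable. The generalized Newton method is

$$\lambda^{k+1}=\lambda^k-(V^k)^{-1}\Phi(\lambda^k),\qquad V^k\in\partial_B\Phi(\lambda^k). \tag{4}$$

**Assumption 1:** (a) Each $f_i$ is strictly convex and has a Lipschitz second derivative near $x_i^*$. (b) $f_i''(x_i^*)>0$ whenever $\nu_i^*=0$.

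**Assumption 2 (LICQ):** The vectors $R_l^T$ with $s_l^*=0$, together with the vectors $e_i$ with $x_i^*=0$, are linearly independent.

**Assumption 3:** $x^*+\nu^*>0$.

As in [4], links with $\lambda_l^*=s_l^*=0$ are allowed. We write $\gamma=\{l: s_l^*>0\}$ for the set of unsaturated links.

## III. Local Convergence

Assumptions 1–3 hold throughout this section. We begin by solving the scalar problems in (3).

**Lemma 1:** Near $\lambda^*$, the map $s$ is well defined and has a Lipschitz Jacobian $M(\lambda)$, and $s(\lambda^*)=s^*$. There is $\kappa>0$ such that, for $\lambda$ near $\lambda^*$,

$$u^TM(\lambda)u+\tfrac12\sum_{l\in\gamma}u_l^2\ \ge\ \kappa\|u\|^2\qquad\text{for all }u\in\mathbb R^L. \tag{5}$$

*Proof:* If $\nu_i^*>0$, then $x_i^*=0$ and the objective in (3) keeps a positive slope at $t=0$ for $\lambda$ near $\lambda^*$. Thus $x_i(\lambda)=0$, and we put $d_i(\lambda)=0$.

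If $\nu_i^*=0$, then $x_i^*>0$ and $f_i''(x_i^*)>0$. Near $\lambda^*$, the minimizer is therefore the stationary point

$$h_i(\lambda)=(f_i')^{-1}\big(-(R^T\lambda)_i\big).$$

This function is continuously differentiable, and $h_i(\lambda^*)=x_i^*$. We put $d_i(\lambda)=1/f_i''(h_i(\lambda))>0$.

It follows that $s(\lambda^*)=s^*$ and that $M(\lambda)=R\,\mathrm{diag}(d_i(\lambda))R^T$ is Lipschitz. The left side of (5) equals

$$\sum_i d_i(\lambda)(R^Tu)_i^2+\tfrac12\sum_{l\in\gamma}u_l^2 .$$

If it vanishes, then $u_l=0$ on $\gamma$, and $R^Tu=\sum_{l\notin\gamma}u_lR_l^T$ is a combination of the $e_i$ with $x_i^*=0$. LICQ gives $u=0$. So the form is positive definite at $\lambda^*$, and (5) follows by continuity of $M$. ■

Next we describe the Newton matrices. Choose *angles at $\lambda$* by writing

$$(\lambda_l,s_l(\lambda))=r_l(\cos\theta_l,\sin\theta_l),\qquad r_l\ge0,\quad \theta_l\in[0,2\pi],$$

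where $\theta_l$ is arbitrary if $r_l=0$. Put $p_l=1-\cos\theta_l$, $q_l=1-\sin\theta_l$, $P=\mathrm{diag}(p_l)$ and $Q=\mathrm{diag}(q_l)$. Then

$$0\le p_l,q_l\le2,\qquad p_l+q_l\ge2-\sqrt2>\tfrac12. \tag{6}$$

**Lemma 2:** For $\lambda$ near $\lambda^*$, the set $\partial_B\Phi(\lambda)$ is nonempty. For each $V$ in it, there are angles at $\lambda$ with

$$\Phi(\lambda)=-\big(P\lambda+Qs(\lambda)\big),\qquad V=-\big(P+QM(\lambda)\big). \tag{7}$$

*Proof:* Fix any angles at $\lambda$. By Cauchy–Schwarz,

$$\phi(a,b)+p_la+q_lb=\sqrt{a^2+b^2}-a\cos\theta_l-b\sin\theta_l\ge0,$$

with equality at $(a,b)=(\lambda_l,s_l(\lambda))$. Hence, componentwise,

$$\Phi(\mu)+P\mu+Qs(\mu)\ge0,\quad\text{with equality at }\mu=\lambda. \tag{8}$$

This gives the first formula in (7). If $\Phi$ is differentiable at $\lambda$, it also gives $\Phi'(\lambda)=-(P+QM(\lambda))$, because a gradient vanishes at a minimum. For a general $V=\lim\Phi'(\mu^j)$, pass to a subsequence along which the angles converge, and use the continuity of $s$ and $M$.

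Finally, $\Phi$ is differentiable wherever no price is zero. Such points are dense and the Jacobians are bounded, so $\partial_B\Phi(\lambda)\ne\emptyset$. ■

The next lemma is the main step.

**Lemma 3:** For $\lambda$ near $\lambda^*$, every $V\in\partial_B\Phi(\lambda)$ is invertible, and $\|V^{-1}\|\le2(1+\|M(\lambda)\|)/\kappa$.

*Proof:* Take angles as in (7). Given $u\in\mathbb R^L$, put $m=M(\lambda)u$, so that $-Vu=Pu+Qm$. For $l\in\gamma$ we have $\lambda_l^*=0<s_l^*$. Hence $\lambda_l<s_l(\lambda)$ near $\lambda^*$, which gives $p_l>q_l$. By (5), (1) and (6),

$$\begin{aligned}
\kappa\|u\|^2&\le u^Tm+\sum_l\frac{p_lu_l^2+q_lm_l^2}{p_l+q_l}
=\sum_l\frac{(p_lu_l+q_lm_l)(u_l+m_l)}{p_l+q_l}\\
&\le2\|Vu\|\,\|u+m\|\le2\big(1+\|M(\lambda)\|\big)\|Vu\|\,\|u\| .
\end{aligned}$$

Since $V$ is square, both claims follow. ■

It remains to compute the error after one step.

**Theorem 1:** Suppose Assumptions 1–3 hold. There are $\delta,C>0$ such that, if $\|\lambda^0-\lambda^*\|<\delta$, the iteration (4) is well defined for every choice of the $V^k$, converges to $\lambda^*$, and satisfies

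$$\|\lambda^{k+1}-\lambda^*\|\le C\|\lambda^k-\lambda^*\|^2 .$$

In particular, the convergence is superlinear.

*Proof:* Let $\lambda$ be near $\lambda^*$ and $V\in\partial_B\Phi(\lambda)$. Put $\varepsilon=\|\lambda-\lambda^*\|$ and $\lambda^+=\lambda-V^{-1}\Phi(\lambda)$. By (7),

$$\begin{aligned}
V(\lambda^+-\lambda^*)&=V(\lambda-\lambda^*)-\Phi(\lambda)\\
&=P\lambda^*+Qs^*+Q\big[s(\lambda)-s^*-M(\lambda)(\lambda-\lambda^*)\big].
\end{aligned}$$

The bracket is $O(\varepsilon^2)$ because $M$ is Lipschitz.

If $\lambda_l^*>0$, then $s_l^*=0$, so $s_l(\lambda)=O(\varepsilon)$ while $\lambda_l\ge\lambda_l^*/2$. Thus $\cos\theta_l>0$ and

$$p_l\le1-\cos^2\theta_l=\sin^2\theta_l\le\big(s_l(\lambda)/\lambda_l\big)^2=O(\varepsilon^2).$$

Symmetrically, if $s_l^*>0$, then $q_l\le(\lambda_l/s_l(\lambda))^2=O(\varepsilon^2)$. Hence $P\lambda^*+Qs^*=O(\varepsilon^2)$.

Lemma 3 now gives $\|\lambda^+-\lambda^*\|\le C\varepsilon^2$ on a ball of some radius $\delta$. Shrink $\delta$ so that $C\delta\le\frac12$. Each step then stays in the ball and at least halves the error. ■

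## IV. Role of the Assumptions

Nothing in this section is needed for Theorem 1.

### A. Curvature cannot be omitted

The following lemma shows that Assumption 1(b) excludes only problems for which (4) fails to be defined on any neighborhood of $\lambda^*$.

**Lemma 4:** Suppose Assumptions 1(a) and 3 hold, but 1(b) fails. Then $\Phi$ is not Lipschitz near $\lambda^*$, and $\partial_B\Phi(\lambda^*)=\emptyset$.

*Proof:* Near $\lambda^*$, each $x_j(\lambda)$ is still $0$ or $h_j(\lambda)$. It is therefore continuous and nonincreasing in every price.

Take $i$ with $\nu_i^*=0$ and $f_i''(x_i^*)=0$. Since $U_i$ is increasing and strictly concave, $(R^T\lambda^*)_i=U_i'(x_i^*)>0$. So some link $l$ has $R_{li}=1$, $\lambda_l^*>0$ and $s_l^*=0$.

Fix $\eta>0$. If $t>0$ and both $\lambda$ and $\mu=\lambda+te_l$ are close enough to $\lambda^*$, then

$$t=f_i'(x_i(\lambda))-f_i'(x_i(\mu))\le\eta\big(x_i(\lambda)-x_i(\mu)\big)\le\eta\big(s_l(\mu)-s_l(\lambda)\big).$$

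Near $(\lambda_l^*,0)$ we have $\partial_a\phi\le0$ and $\partial_b\phi\le-\frac12$. Hence $\Phi_l(\mu)-\Phi_l(\lambda)\le-t/(2\eta)$. As $\eta$ is arbitrary, $\Phi$ is not Lipschitz near $\lambda^*$, and no sequence of Jacobians at points tending to $\lambda^*$ is bounded. ■

**Remark 1:** Without curvature, the solution can also repel the iterates. Take $N=L=1$, $R=c=1$ and

$$U(x)=\int_0^x\exp\big((1-t)^3\big)\,dt .$$

Then $(x^*,\lambda^*,\nu^*)=(1,1,0)$, and Assumptions 1(a), 2 and 3 hold. Near $\lambda=1$ we have $s=(\ln\lambda)^{1/3}$ and $\Phi=\psi(s)$, where $\psi(s)=\phi(\exp(s^3),s)$ is smooth with $\psi(0)=0$ and $\psi'(0)=-1$. As $\lambda\to1$ with $\lambda\ne1$,

$$\frac{\Phi(\lambda)}{\Phi'(\lambda)}=3\lambda s^2\,\frac{\psi(s)}{\psi'(s)}=(3+o(1))(\lambda-1).$$

Thus $\lambda^+-1=(-2+o(1))(\lambda-1)$, and each step near the solution roughly doubles the error.

### B. Strict complementarity can be omitted

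The argument also covers sources with $x_i^*=\nu_i^*=0$, for which Assumption 1(b) requires $f_i''(0)>0$.

**Corollary 1:** The conclusion of Theorem 1 holds under Assumptions 1 and 2 alone.

*Proof:* Let $J=\{i:x_i^*=\nu_i^*=0\}$. For $i\in J$, extend $f_i$ to negative arguments by its second order Taylor polynomial at $0$. Then $h_i$ is defined near $\lambda^*$, with $h_i(\lambda^*)=0$ and $x_i(\lambda)=\max(0,h_i(\lambda))$.

For $K\subseteq J$, define $s^K$ from $s$ by replacing $x_i$ with $h_i$ for $i\in K$ and with $0$ for $i\in J\setminus K$. The proof of Lemma 1 applies to each $s^K$, since all $d_i$ are nonnegative and $d_i>0$ whenever $x_i^*>0$. Also $s^K\ge s$, and at each $\lambda$ we have $s^K(\lambda)=s(\lambda)$ for some $K$.

For such a $K$, (8) remains true with $s^K$ in place of $s$, because $Q\ge0$. In the limit step of Lemma 2, take a subsequence on which $K$ is constant. Every $V\in\partial_B\Phi(\lambda)$ then satisfies (7) with $s^K$ and $(s^K)'$ in place of $s$ and $M$, for some $K$ with $s^K(\lambda)=s(\lambda)$. The set $\partial_B\Phi(\lambda)$ is still nonempty, because the new kinks lie on finitely many hyperplanes.

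The proofs of Lemma 3 and Theorem 1 now apply at $\lambda$ with this $s^K$. There are finitely many sets $K$, so the ball and the constants can be chosen uniformly. ■

## V. Conclusion

Under Assumptions 1–3, fast local convergence of the dual Newton method for NUM follows from elementary estimates. LICQ makes one quadratic form positive definite. Identity (1) turns that form into a bound on every inverse Newton matrix near the solution, and the remainder in a Newton step is of second order. The same argument works without strict complementarity, provided the curvature condition also holds for the degenerate sources. The analysis is local and does not address the linesearch or barrier variants of [4].
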